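# Directed Information on Abstract Spaces: Event-Triggered Realization and Sharp Bounds for Causal Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that directed information limits how often a real-time encoder needs to transmit. Let $\kappa>1$ and $1/\kappa+1/\kappa'=1$. For a source without feedback on Polish alphabets, every causal reproduction channel with directed information $I$ nats is converted into a zero-delay code which uses shared randomness and may stay silent. On average the code sends at most $\kappa' I$ packets and $3(\kappa'+1)I$ bits, and it multiplies every nonnegative additive distortion by at most $\kappa$. These bounds do not involve the number of samples, and the constant $\kappa'$ for packets is optimal. If the non-anticipative rate distortion function at distortion $D$ is at most $R$, the worst-case entropy rate of causal codes at distortion $\kappa D$ is shown to be $(\kappa'+o(1))R\log(1/R)$ as $R\to0$. For squared metric distortions the worst case has order $\kappa'R$, and for general non-additive distortions it has order $\sqrt R$.

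## I. Introduction

Consider two sequences of random variables $X^n=(X_1,\ldots,X_n)$ and $Y^n=(Y_1,\ldots,Y_n)$ with values in Polish spaces. Their directed information [1], [2], measured in nats, is

$$I(X^n\to Y^n)\triangleq\sum_{t=1}^n I(X^t;Y_t|Y^{t-1}).\tag{1}$$

Throughout, $X^n$ is a source that receives no feedback, and $Y^n$ is produced by a causal channel $\otimes_{t=1}^n q_t(dy_t|y^{t-1},x^t)$. Then (1) equals $I(X^n;Y^n)$. For a distortion $d_{1,n}$ and $0\le D<\infty$, let $\overrightarrow{\mathcal Q}_n(D)$ be the set of causal channels with $\mathbb E\,d_{1,n}(X^n,Y^n)\le nD$. Two extremum problems are posed over this set.

**Non-Anticipative Rate Distortion Function.** The first problem goes back to Gorbunov and Pinsker [3]:

$$R_n(D)\triangleq\inf_{\overrightarrow{\mathcal Q}_n(D)}\frac1n I(X^n\to Y^n),\qquad R^{na}(D)\triangleq\limsup_{n\to\infty}R_n(D).\tag{2}$$

Charalambous and Stavrou [4] formulate it on Polish spaces and study convexity, semicontinuity and existence of minimizers.

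**Rate of Causal Codes.** The second problem is

$$r_n(D)\triangleq\inf_{\overrightarrow{\mathcal Q}_n(D)}\frac1n H(Y^n),\qquad r(D)\triangleq\limsup_{n\to\infty}r_n(D).\tag{3}$$

This is the rate of causal source codes in the sense of Neuhoff and Gilbert [5], with randomization allowed at the encoder.

A main reason for studying the convex problem (2) is the bound $R^{na}\le r$; see [6]. The rate $r$ is known for memoryless sources [5] and at high resolution [7]. For stationary Gaussian sources with squared error it is within about $0.254$ bit of $R^{na}$ [8]. For general sources, applying the strong functional representation lemma [9] at every step gives upper bounds of the form $R^{na}+\log(R^{na}+1)+O(1)$. Bounds of this form also hold for prefix-free codes and for control systems [10], [11], and the one-step lemma has recently been refined in [12], [13].

These bounds pay an overhead for every sample. When a source is sampled quickly or changes rarely, the information per sample is small and the overhead dominates. Event-triggered codes avoid it by staying silent, but their analysis has relied on special structure, such as continuous Markov sources under squared error [14].

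This paper considers the following questions, without stationarity, ergodicity or continuity assumptions.

1. Can a causal channel be replaced by a zero-delay code whose total communication is proportional to directed information, regardless of the number of samples?
2. What is the best universal tradeoff between the number of transmissions and the loss in distortion?
3. How large can $r$ be when $R^{na}$ is small?

For additive distortions, Theorems 1 and 2 answer the first two questions. A distortion factor $\kappa$ costs at most $\kappa'=\kappa/(\kappa-1)$ transmissions per nat, and no smaller constant is possible. These theorems use shared randomness and do not charge for transmission times. Theorem 3 charges for the times, removes the shared randomness, and answers the third question with the exact leading constant. Theorems 4 and 5 show how the answer changes for a narrower and a wider class of distortions.

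Several ingredients come from earlier work. Compressing a protocol in pieces of bounded information is an idea of [15]. Keeping a sample until a decreasing weight rejects it is used in online learning [16], as are relative entropy potentials [17]. The proofs also use Poisson representations [9], [18], Poisson thinning [19], and an estimator in the spirit of minimum distance methods [20]. The main new step is the triggering rule of Lemma 3, together with its survival bound.

Section II introduces channels and codes. Section III constructs the event-triggered code and proves that its constant is optimal. Section IV compares the extremum problems (2) and (3).

## II. Causal Channels and Codes on Abstract Spaces

Let $\mathcal X_t,\mathcal Y_t$, $t\ge1$, be Polish spaces. All maps and kernels are Borel. Fix $\kappa>1$ and set

$$\kappa'\triangleq\frac{\kappa}{\kappa-1},\qquad \phi(u)\triangleq u\log u-u+1.$$

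Note that $0\le\phi(u)\le(u-1)^2$.

**Causal Channel.** The kernels $q_t$ assign to each input sequence $x$ a law $Q_x$ of the output sequence, whose first $t$ coordinates have a law depending only on $x^t$. Every measurable family with this property arises in this way [4]. Hence mixtures of causal channels are causal, and so are letterwise functions of their outputs.

**Reference Measure.** Let $\nu=\otimes_t\nu_t(dy_t|y^{t-1})$ be any law of the output sequence. Let $\mathbb D_n(x)$ be the divergence of $Q_x$ from $\nu$ on the first $n$ coordinates. For every source,

$$I(X^n\to Y^n)\le\mathbb E\,\mathbb D_n(X),\tag{4}$$

with equality when $\nu$ is the actual output law.

Let $\ell_t(x^t,y^t)$ be a jointly measurable density of the absolutely continuous part of $q_t$ with respect to $\nu_t$. Given $x$ and a history $y^s$, define

$$L_t\triangleq\prod_{i=s+1}^t\ell_i,\qquad A_t\triangleq\mathbb D\big(Q_x(dy_{s+1}^t|y^s)\,\|\,\nu(dy_{s+1}^t|y^s)\big).\tag{5}$$

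Both depend on $x$ only through $x^t$. If $A_n<\infty$, then for $s\le t\le n$ the variable $L_t$ is the density of the first measure in (5) with respect to the second. It is a martingale under $\nu(\cdot|y^s)$, with $L_s=1$ and $A_t=\mathbb E_\nu[L_t\log L_t]$.

**Event-Triggered Code.** The terminals share a random variable $Z$ independent of the source. At time $t$ the encoder, knowing $(x^t,Z)$, either stays silent or sends one word of a fixed binary prefix-free code. The decoder produces $\hat Y_t$ from $Z$, the words received up to time $t$, and their arrival times. Let $N_n$ be the number of words sent up to time $n$, and $B_n$ their total length in bits.

A kernel into a Polish space can be written as a function of its argument and a uniform variable. The terminals can therefore draw identical samples from any law determined by their common data.

**Distortion Classes.** Three nested classes are considered.

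- **D1** (block): $d_{1,n}(x^n,y^n)\in[0,\infty]$ is arbitrary.
- **D2** (additive): $d_{1,n}=\sum_{t\le n}d_t(x^t,y_t)$, where $d_t\in[0,\infty]$ is arbitrary.
- **D3** (squared metric): D2 holds with $d_t=\rho_t(\xi_t(x^t),y_t)^2$, where $\rho_t$ metrizes $\mathcal Y_t$ and $\xi_t$ takes values in $\mathcal Y_t$.

Since $\rho^{p/2}$ is a metric for $0<p\le2$, class D3 includes $\rho^p$ for these $p$. Hamming distortion, absolute error and squared error are examples.

Two standard facts are needed. The first is the Poisson functional representation [9], [18].

**Lemma 1.** *Let $P=L\nu$ be a probability measure with $\mathbb D(P\|\nu)<\infty$. Let $W^{(1)},W^{(2)},\ldots$ be independent with law $\nu$, and let $\Gamma_1<\Gamma_2<\cdots$ be an independent unit-rate Poisson process. If $K$ minimizes $\Gamma_i/L(W^{(i)})$, then $W^{(K)}\sim P$ and $\mathbb E\log K\le\mathbb D(P\|\nu)+\log2$.*

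*Proof.* The points $(W^{(i)},\Gamma_i/L(W^{(i)}))$ with $L(W^{(i)})>0$ form a Poisson process of intensity $P\otimes\mathrm{Leb}$. Thus $W^{(K)}\sim P$, and the minimum is an independent standard exponential variable. Given $(W^{(K)},\Gamma_K)$, the remaining points form a Poisson process of no greater intensity. Hence $\mathbb E[K|W^{(K)}]\le1+L(W^{(K)})$. By Jensen's inequality, $\mathbb E\log K\le\mathbb E_P\log L+\log\mathbb E_P(1+1/L)$, and the last term is at most $\log 2$. ∎

**Lemma 2.** *Suppose $Z$ is independent of $X^n$, each $\hat Y_t$ is a function of $(X^t,Z)$, and $\mathbb E\,d_{1,n}(X^n,\hat Y^n)\le nD$. Then $n\,r_n(D)\le H(\hat Y^n|Z)+\log3$.*

*Proof.* Assume the conditional entropy is finite. Each value of $Z$ gives a deterministic causal code, and hence an entropy–distortion pair. By Carathéodory's theorem, the mean pair is a convex combination of three such pairs. Let the encoder choose among these three codes at random. ∎

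## III. Event-Triggered Realization of Causal Channels

Between transmissions the decoder will follow a path drawn from $\nu$. The encoder must interrupt often enough that, conditionally on silence, the law of this path is at most $\kappa$ times the desired law. The next lemma shows that such interruptions can be rare.

### A. A Martingale Inequality

**Lemma 3.** *Let $(L_t)_{s\le t\le n}$ be a nonnegative martingale under $\nu$, with $L_s=1$ and $A_t=\mathbb E_\nu[L_t\log L_t]<\infty$. Set $G_s=1$. For $t>s$, let $\theta_t$ be the largest nonnegative solution of*

$$\theta=\kappa\,\mathbb E_\nu\min\{G_{t-1},\theta L_t\},$$

*and set $G_t=\min\{G_{t-1},\theta_tL_t\}$. Then $S_t\triangleq\mathbb E_\nu G_t$ satisfies*

$$G_t\le\kappa S_tL_t,\qquad S_t\ge e^{-\kappa'A_t}.\tag{6}$$

*Proof.* Put $G^\theta=\min\{G_{t-1},\theta L_t\}$ and $F(\theta)=\mathbb E_\nu G^\theta$. The function $F$ is continuous and concave, with $F(0)=0$ and $F\le S_{t-1}$. Therefore $\theta_t$ exists, and

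$$u>\kappa F(u)\quad\text{for }u>\theta_t.\tag{7}$$

The first inequality in (6) follows from $\theta_t=\kappa S_t$.

Let $Q=L_n\nu$. The second inequality is proved by induction, together with

$$\mathbb E_Q\log G_t\ge\kappa^{-1}\log S_t.\tag{8}$$

Both hold at time $s$. Suppose they hold at time $t-1$. Then $G_{t-1}>0$ holds $Q$-a.s., so $F(\theta)>0$ for $\theta>0$. With $g(u)=Q(G_{t-1}>uL_t)$, Fubini's theorem gives

$$F(\theta)=\int_0^\theta g(u)\,du,\qquad \mathbb E_Q\log\frac{G_{t-1}}{G^\theta}=\int_\theta^\infty\frac{g(u)}u\,du.$$

For $\theta>\theta_t$, inequality (7) bounds the last integral by

$$\int_\theta^\infty\frac{g(u)}{\kappa F(u)}\,du\le\frac1\kappa\log\frac{S_{t-1}}{F(\theta)}.$$

Combining this with (8) at time $t-1$ yields

$$\mathbb E_Q\log G^\theta\ge\kappa^{-1}\log F(\theta).\tag{9}$$

On the other hand, Jensen's inequality gives

$$\log F(\theta)=\log\mathbb E_Q[G^\theta/L_t]\ge\mathbb E_Q\log G^\theta-A_t.$$

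Hence $(1-1/\kappa)\log F(\theta)\ge-A_t$. Letting $\theta\downarrow\theta_t$ proves the second inequality in (6). Monotone convergence in (9) proves (8). ∎

### B. Construction of the Code

**Theorem 1.** *For every causal channel, reference measure $\nu$ and $\kappa>1$, there is an event-triggered code with the following properties. For every input sequence $x$ and every $n$ with $\mathbb D_n(x)<\infty$:*

1. *$\mathbb P(\hat Y_t\in E)\le\kappa\,Q_x(Y_t\in E)$ for all $t\le n$ and all Borel sets $E$;*
2. *$\mathbb EN_n\le\kappa'\,\mathbb D_n(x)$;*
3. *$\mathbb EB_n\le3(\kappa'+1)\,\mathbb D_n(x)$.*

*In particular, if a source without feedback has $I=I(X^n\to Y^n)<\infty$ and $\nu$ is the output law, then*

$$\mathbb EN_n\le\kappa'I,\qquad\mathbb EB_n\le3(\kappa'+1)I,$$

*and $\mathbb E\,d_{1,n}(X^n,\hat Y^n)\le\kappa\,\mathbb E\,d_{1,n}(X^n,Y^n)$ simultaneously for all distortions of class D2.*

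*Proof.* **The code.** Time is divided into epochs. An epoch starts at a time $s$ from a history $y^s$ known to both terminals. Initially $s=0$. This history is an internal state, and need not agree with the reproductions already issued.

Using fresh shared randomness, the terminals draw a path $W\sim\nu(\cdot|y^s)$ and an independent uniform variable $U$ on $(0,1)$. The encoder applies Lemma 3 to (5) and waits until

$$T\triangleq\min\{t>s:U\ge G_t(W)\},\qquad\min\emptyset=\infty.$$

For $s<t<T$ it stays silent, and the decoder outputs $W_t$.

At time $T$ the encoder applies Lemma 1, with shared randomness independent of $(W,U)$, to the laws

$$Q_x(dy_{s+1}^T|y^s)\quad\text{and}\quad\nu(dy_{s+1}^T|y^s).$$

It sends the index $K$ in the Elias gamma code, using at most $1+2\log_2K$ bits. Both terminals append the selected block to $y^s$. The decoder outputs the last letter of this block, and a new epoch starts.

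Every operation at time $t$ depends on $x$ only through $x^t$. The threshold is measurable because, by concavity, $\theta_t$ is the supremum of the rationals $\theta\ge0$ with $\theta\le\kappa F(\theta)$. If a divergence in (5) becomes infinite, the encoder stays silent from then on. The horizon $n$ is never used.

**One epoch.** Fix a starting history with $A_n<\infty$. Since $G_t$ is nonincreasing, $\mathbb P(T>t|W)=G_t(W)$ and $\mathbb P(T>t)=S_t$. By (6),

$$\mathbb P(W_{s+1}^t\in\cdot\mid T>t)\le\kappa\,Q_x(Y_{s+1}^t\in\cdot\mid y^s).\tag{10}$$

The survival bound in (6) gives

$$\begin{aligned}\kappa'\,\mathbb EA_{T\wedge n}&\ge\sum_{t=s+1}^n(S_{t-1}-S_t)\log\frac1{S_t}+S_n\log\frac1{S_n}\\&\ge\int_{S_n}^1\log\frac1u\,du+S_n\log\frac1{S_n}=1-S_n=\mathbb P(T\le n).\end{aligned}\tag{11}$$

Given $T=u\le n$, the appended block has exactly the law $Q_x(dy_{s+1}^u|y^s)$. By the chain rule, the divergence remaining for times $u+1,\ldots,n$ has conditional mean $A_n-A_u$. In particular, it is a.s. finite.

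**All epochs.** Let $N$ count the transmissions in $(s,n]$, and let $\Lambda$ be the sum of the logarithms of their indices. Backward induction on $s$ will show that

$$\mathbb P(\hat Y_t\in\cdot)\le\kappa Q_x(Y_t\in\cdot|y^s)\quad(s<t\le n),$$

$$\mathbb EN\le\kappa'A_n,\qquad\mathbb E\Lambda\le A_n+(\log2)\,\mathbb EN.$$

These claims are trivial for $s=n$.

The first claim holds conditionally on $T>t$ by (10). It holds conditionally on $T=t$ because the appended block has the exact law. Conditionally on $T=u<t$, it follows by averaging the induction hypothesis over that block.

For the second claim, the induction hypothesis and (11) give

$$\mathbb EN\le\mathbb P(T\le n)+\kappa'\,\mathbb E[A_n-A_{T\wedge n}]\le\kappa'A_n.$$

For the third, condition on $T=u\le n$. The first index contributes at most $A_u+\log2$, by Lemma 1. The later indices contribute at most $A_n-A_u$, plus $\log2$ for each transmission.

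Taking $s=0$ proves 1) and 2). Also,

$$\mathbb EB_n\le\mathbb EN_n+\frac{2\,\mathbb E\Lambda}{\log2}\le3\,\mathbb EN_n+3\,\mathbb D_n(x),$$

which proves 3). The remaining assertions follow by integrating over $x$ and using equality in (4). ∎

### C. Optimality of the Constant

**Theorem 2.** *For every $\kappa>1$ and $c<\kappa'$, there are a horizon $m$, a source, a bounded additive distortion and a causal channel, all on finite alphabets, with the following property. Every event-triggered code whose mean distortion is at most $\kappa$ times that of the channel satisfies $\mathbb EN_m>c\,I(X^m\to Y^m)$.*

*Proof.* Take integers $J\ge k>\kappa$ and set $m=k^2$. Write $[k]=\{1,\ldots,k\}$. Let $X_1$ be uniform on $[J]$ and let $X_2,\ldots,X_m$ be uniform on $[k]$, all independent.

A reproduction letter at time $t$ is a string $v^t\in[J]\times[k]^{t-1}$. Call it *bad* if $v_1=x_1$ and $v_i\ne x_i$ for $2\le i\le t$. A bad letter has distortion $1/k$, and every other letter has distortion $0$.

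**The channel.** Generate $V_1,V_2,\ldots$ and output $Y_t=V^t$. Let $V_1=X_1$ with probability $1/(\kappa J)$. If $V^{t-1}$ is bad, let $V_t=X_t$ with probability $\kappa/k$. In both cases spread the remaining probability evenly over the other values. If $V^{t-1}$ is not bad, let $V_t$ be uniform.

The letter $Y_t$ is bad with probability $(1-\kappa/k)^{t-1}/(\kappa J)$. The mean number of bad letters is thus at most $k/(\kappa^2J)$, and the total mean distortion is at most $1/(\kappa^2J)$.

The divergence between Bernoulli laws with parameters $bq$ and $q$ is

$$q\phi(b)+(1-q)\phi\Big(\frac{1-bq}{1-q}\Big)\le q\phi(b)+\frac{q^2(b-1)^2}{1-q}.$$

Apply (4) with the reference under which the $V_t$ are independent and uniform. Since $\phi(1/\kappa)+\phi(\kappa)/\kappa^2=1/\kappa'^2$, this gives

$$I(X^m\to Y^m)\le\frac1{\kappa'^2J}\Big(1+\frac1{J-1}+\frac1{k-1}\Big)\le\frac{k+1}{k-1}\cdot\frac1{\kappa'^2J}.\tag{12}$$

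**Arbitrary codes.** Every fixed sequence $y^*$ of $m$ reproduction letters has total mean distortion

$$D_0=\frac{1-(1-1/k)^m}{J}\in\Big[\frac{1-e^{-k}}J,\frac1J\Big].$$

Suppose a reproduction agrees with $y^*$ before a random time $\sigma$, where for each $t$ the future $X_{t+1}^m$ is independent of $(X^t,\mathbf 1\{\sigma=t\})$. Given $X^t$ and $\sigma=t$, the letter $y_u^*$ with $u\ge t$ is bad with probability at most $(1-1/k)^{u-t}$. The conditional mean distortion of $y^*$ from time $t$ onward is therefore at most $1$. Consequently,

$$\mathbb E\,d_{1,m}(X^m,\hat Y^m)\ge D_0-\mathbb P(\sigma\le m).\tag{13}$$

For an event-triggered code, condition on $Z$, let $y^*$ be the output under complete silence, and let $\sigma$ be the first transmission time. The distortion constraint and (13) give

$$\mathbb EN_m\ge D_0-\frac1{\kappa J}\ge\frac1J\Big(\frac1{\kappa'}-e^{-k}\Big).$$

The ratio of this bound to the right side of (12) tends to $\kappa'$ as $k\to\infty$. ∎

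## IV. Extremum Problems of Directed Information and Entropy

For $i=1,2,3$ and $R>0$, define the worst-case rate of causal codes by

$$\Phi_i(R,\kappa)\triangleq\sup\{r(\kappa D):R^{na}(D)\le R\}.$$

The supremum runs over all sources without feedback on Polish alphabets, all distortions of class D$i$, and all $D$.

### A. Additive Distortion

**Theorem 3.** *For every source without feedback, distortion of class D2 and $\kappa>1$, if $R_n(D)<\infty$, then*

$$r_n(\kappa D)\le\kappa'R_n(D)\Big[\log\Big(1+\frac1{R_n(D)}\Big)+6\Big]+\frac{\log3}n,\tag{14}$$

*where the first term is $0$ if $R_n(D)=0$. Moreover,*

$$\lim_{R\downarrow0}\frac{\Phi_2(R,\kappa)}{R\log(1/R)}=\frac\kappa{\kappa-1}.\tag{15}$$

*Proof.* **Upper bound.** Let $R>R_n(D)$, choose a channel in $\overrightarrow{\mathcal Q}_n(D)$ with directed information at most $nR$, and apply Theorem 1. Describe the transmission times using independent Bernoulli probabilities $q=\kappa'R/(1+\kappa'R)$. Their entropy is at most

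$$\mathbb EN_n\log\frac1q+n\log\frac1{1-q}\le n\kappa'R\big[\log(1+1/R)+1\big].$$

Given the times, the words have entropy at most $(\log2)\mathbb EB_n\le5n\kappa'R$. The times, the words and $Z$ determine $\hat Y^n$. Applying Lemma 2 and letting $R\downarrow R_n(D)$ proves (14). The right side of (14) is continuous and increasing in $R_n(D)$, which gives the upper bound in (15).

**Lower bound.** Repeat the block of Theorem 2 independently, and put $D=1/(\kappa^2Jm)$. Use the channel of that theorem on complete blocks. A final incomplete block can be reproduced without distortion using one bit, which specifies some $V_1\ne X_1$. Thus

$$R^{na}(D)\le\frac{k+1}{k-1}\cdot\frac1{\kappa'^2Jm}.\tag{16}$$

Now take any causal channel and any complete block, and condition on the reproductions of the earlier blocks. These are independent of the current source block. Let $y^*$ be the most likely reproduction of the current block, and let $1-p$ be its probability. Put $p'=\min\{p,1/J\}$.

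By causality, (13) applies to the first time of departure from $y^*$. Since distortion is nonnegative and $D_0\le1/J$, the conditional mean distortion is at least $D_0-p'$. With $h$ the binary entropy function, the conditional entropy is at least

$$h(\min\{p,1/2\})\ge p'\log J.$$

Averaging and summing over blocks gives

$$r(\kappa D)\ge\Big(\frac{D_0}m-\kappa D\Big)\log J\ge\Big(\frac1{\kappa'}-e^{-k}\Big)\frac{\log J}{Jm}.$$

Fix $k$, and let $J\ge k$ be the least integer for which the right side of (16) is at most $R$. As $R\downarrow0$, that right side is asymptotic to $R$, and $\log J\sim\log(1/R)$. Hence

$$\liminf_{R\downarrow0}\frac{\Phi_2(R,\kappa)}{R\log(1/R)}\ge\frac{k-1}{k+1}\big(\kappa'-\kappa'^2e^{-k}\big).$$

Let $k\to\infty$. ∎

### B. Realization at Stopping Times of the Output

The logarithm in (14) pays for transmission times. The next lemma shows that this payment is unnecessary when the times are determined by the channel output alone.

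**Lemma 4.** *Suppose $I=I(X^n\to Y^n)<\infty$. Let $0=\tau_0<\tau_1<\cdots<\tau_M=n$ be stopping times of $Y^n$, with $M$ random, and put $\sigma(t)=\max\{\tau_j:\tau_j\le t\}$. The pair $(X^n,Y^n)$ can be realized together with a variable $Z$ independent of $X^n$ so that $(\sigma(t),Y^{\sigma(t)})$ is a function of $(X^t,Z)$ for every $t$, and*

$$H(Y^n|Z)\le\beta I+\frac2{\beta-1}\,\mathbb EM\qquad\text{for all }\beta>1.\tag{17}$$

*Proof.* Let $\nu$ be the output law. The blocks between stopping times are generated successively. Fix $x$ and a history $y^s$ with $s=\tau_j<n$ and $A_n<\infty$, and write $\tau=\tau_{j+1}$.

Choose a map $\chi$ from $(0,\infty)$ to blocks $y_{s+1}^\tau$ that carries the standard exponential law to the law of the next block under $\nu(\cdot|y^s)$. Arrange that the end time of $\chi(v)$ is nondecreasing in $v$. To do so, divide $(0,\infty)$ into consecutive intervals of probabilities $\nu(\tau=t|y^s)$ and represent the conditional law of the block on each interval. The map $\chi$ does not depend on $x$. Define

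$$f(v)=L_\tau(\chi(v))e^{-v},\qquad\bar F(v)=1-\int_0^vf,\qquad\lambda=f/\bar F,$$

with $\lambda=0$ where $\bar F=0$.

Take a fresh unit-intensity Poisson process $\{(v_i,u_i)\}$ on $(0,\infty)^2$ as part of $Z$. Among its points with $u_i<\lambda(v_i)$, select the one with smallest first coordinate $V$. Then

$$\mathbb P(V>v)=\exp\Big(-\int_0^v\lambda\Big)=\bar F(v).$$

Thus $V$ has density $f$, and $\chi(V)$ has the required law. The blocks ending by time $t$ correspond to an initial interval on which $\lambda$ depends only on $x^t$. This proves the causality assertion.

Put $p(u)=1/(1+u^\beta)$ and give point $i$ the weight

$$w_i=p(u_i)\prod_{l:\,v_l<v_i}(1-p(u_l)).$$

This is the probability that $i$ is the first retained point when points are retained independently with probabilities $p(u_l)$. Hence $\sum_iw_i\le1$. The weights do not depend on $x$.

A point inserted at $(v,u)$ is selected with probability $\bar F(v)\mathbf 1\{u<\lambda(v)\}$. It precedes the selected point with probability $\bar F(v)\mathbf 1\{u\ge\lambda(v)\}$. By Mecke's formula [21], the weight $w$ of the selected point satisfies

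$$\mathbb E\log\frac1w=\int_0^\infty\bar F(v)\,c(\lambda(v))\,dv,$$

where

$$c(z)=\int_0^z\log(1+u^\beta)\,du+\int_z^\infty\log(1+u^{-\beta})\,du.$$

Since $c'(z)=\beta\log z$, it follows that $c=\beta\phi+c(1)$. Also,

$$c(1)\le\frac1{\beta+1}+\frac1{\beta-1}\le\frac2{\beta-1}.$$

Averaged over the source given $y^s$, the density $L_\tau$ equals $1$ almost everywhere, so $V$ is standard exponential. In particular, $\mathbb EV<\infty$ for almost every $x$. Using $\int f\log\bar F=-1$,

$$\int\bar F\,\phi(\lambda)=\int f\log f+\mathbb EV=\mathbb E\log L_\tau.$$

Therefore $\mathbb E\log(1/w)=\beta\,\mathbb E\log L_\tau+c(1)\,\mathbb EV$.

Average over the source and sum over the blocks. The terms $\mathbb E\log L_\tau$ add up to $I$, and the terms $\mathbb EV$ add up to $\mathbb EM$. Given $Z$, the products of successive weights form a subprobability on sequences of selected points, and such a sequence determines $Y^n$. This proves (17). ∎

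### C. Squared Metric Distortion

Let $d_H(\pi,\pi')^2=\int(\sqrt{d\pi}-\sqrt{d\pi'})^2$, so that $d_H^2\le\mathbb D(\pi\|\pi')$. For a squared metric, a single reproduction point is nearly optimal throughout a Hellinger ball.

**Lemma 5.** *Let $\pi$ be a law on a separable metric space with metric $\rho$, and let $0<\delta\le1/8$ and $\gamma>0$. There is a point $y^*$ such that, for every point $y$ and every $\pi'$ with $d_H(\pi,\pi')\le\delta$,*

$$\int\rho(\cdot,y^*)^2d\pi'\le(1+34\delta)\Big(\int\rho(\cdot,y)^2d\pi'+\gamma\Big).$$

*Proof.* Consider the infimum of $\int\rho(\cdot,y)^2d\pi'$ over all such pairs $(\pi',y)$. If it is infinite, there is nothing to prove. Otherwise choose $(\pi^*,y^*)$ within $\gamma$ of it.

Fix $(\pi',y)$ with $a=\int\rho(\cdot,y)^2d\pi'+\gamma<\infty$. Put $\Delta=\rho(y,y^*)$ and $f=\rho(\cdot,y^*)^2-\rho(\cdot,y)^2$. The choice of $(\pi^*,y^*)$ gives

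$$\int\rho(\cdot,y^*)^2d\pi^*\le a,\qquad\int f\,d\pi^*\le\gamma,\qquad d_H(\pi',\pi^*)\le2\delta.$$

By the triangle and Cauchy–Schwarz inequalities,

$$(1-2\delta^2)\Delta\le\int\big(\rho(\cdot,y)+\rho(\cdot,y^*)\big)\sqrt{d\pi'\,d\pi^*}\le2\sqrt a.$$

Moreover, $|f|\le\Delta\big(\Delta+2\min\{\rho(\cdot,y),\rho(\cdot,y^*)\}\big)$. Thus the norms of $f$ in $L^2(\pi')$ and $L^2(\pi^*)$ are both at most $\Delta(\Delta+2\sqrt a)\le8.5a$. Cauchy–Schwarz now gives

$$\int f\,d(\pi'-\pi^*)\le d_H(\pi',\pi^*)\big(\|f\|_{L^2(\pi')}+\|f\|_{L^2(\pi^*)}\big)\le34\delta a.$$

Hence $\int f\,d\pi'\le\gamma+34\delta a$, as required. ∎

**Theorem 4.** *For every source without feedback, distortion of class D3 and $\kappa>1$,*

$$R_n(\kappa D)\le r_n(\kappa D)\le106\,\kappa'R_n(D)+\frac2n.$$

*For $0<R\le4/\kappa'^2$,*

$$\tfrac16\,\kappa'R\le\Phi_3(R,\kappa)\le106\,\kappa'R.$$

*Proof.* The inequality $R_n\le r_n$ follows from $I(X^n;Y^n)\le H(Y^n)$.

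**Upper bound.** Take a feasible channel with finite directed information $I$. If $D=0$, then $Y_t=\xi_t(X^t)$ a.s. and $H(Y^n)=I$, so the bound holds. Suppose $D>0$, and quantize each $Y_t$ to a countable $\gamma$-net. This preserves causality, does not increase information, and leaves distortion at most $(\sqrt D+\gamma)^2$.

Set $\delta=1/(35\kappa')$, and let $\pi_t$ be the conditional law of $X^n$ given $Y^t$. Let $\tau_{j+1}$ be the first $t>\tau_j$ with $d_H(\pi_t,\pi_{\tau_j})>\delta$, or $n$ if there is none. The chain rule gives

$$I\ge\mathbb E\sum_{j<M}\mathbb D(\pi_{\tau_{j+1}}\|\pi_{\tau_j})\ge\delta^2(\mathbb EM-1).$$

Lemma 4 with $\beta=1+1/\delta$ yields

$$H(Y^n|Z)\le(1+3/\delta)I+2\delta\le106\kappa'I+2\delta.$$

Let $\hat Y_t$ be the point supplied by Lemma 5 for the law of $\xi_t(X^t)$ under $\pi_{\sigma(t)}$. There are countably many histories, so this choice is measurable. It is a function of $(X^t,Z)$, and $\hat Y^n$ is a function of $Y^n$.

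By construction $d_H(\pi_t,\pi_{\sigma(t)})\le\delta$, and measurable maps do not increase $d_H$. Apply Lemma 5 conditionally on $Y^t$, with $y=Y_t$. The distortion per sample is at most

$$(1+34\delta)\big((\sqrt D+\gamma)^2+\gamma\big).$$

Since $1+34\delta<\kappa$, this is at most $\kappa D$ for small $\gamma$. Lemma 2 gives both upper bounds.

**Lower bound.** Suppose $X_t$ is a fair bit independent of $Y^{t-1}$, and $Y_t$ is binary. Given $Y^{t-1}$, let $p$ be the probability of the less likely value of $Y_t$. The conditional error probability is at least $1/2-p$, and $h(p)\ge2p\log2$. Therefore

$$H(Y_t|Y^{t-1})\ge\big(1-2\,\mathbb P(Y_t\ne X_t)\big)\log2.\tag{18}$$

Put $\eta=\kappa'^2R/4\le1$. Choose a set of times containing $\lfloor\eta n\rfloor$ of the first $n$ times, for every $n$. Let the source emit independent fair bits at these times and $0$ otherwise. Use Hamming distortion with $D=\eta/(2\kappa^2)$.

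A binary symmetric channel with crossover probability $1/(2\kappa^2)$ carries at most $(1-\kappa^{-2})^2\le4/\kappa'^2$ nats per use. Using it at the chosen times shows that $R^{na}(D)\le R$. Summing (18) over these times gives

$$r(\kappa D)\ge(\eta-2\kappa D)\log2=\frac{\log2}4\,\kappa'R\ge\frac{\kappa'R}6.\qquad∎$$

### D. Block Distortion

The last result shows that additivity cannot be dropped from Theorem 3. Its upper bound uses a separate representation for each sample and is included for comparison.

**Theorem 5.** *For every source without feedback and distortion of class D1,*

$$r_n(D)\le R_n(D)+2\sqrt{2R_n(D)}+\frac{\log3}n.$$

*For every $\kappa>1$ and $0<R\le1$,*

$$\tfrac13\sqrt R\le\Phi_1(R,\kappa)\le4\sqrt R.$$

*Proof.* Apply Lemma 4 with $\tau_j=j$. The joint law of $(X^n,Y^n)$ is then realized causally, so the distortion is unchanged. Optimizing over $\beta$ and applying Lemma 2 gives the upper bounds.

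For the lower bound, take independent fair bits, $D=0$ and $b=\sqrt R/2$. Let $d_{1,n}$ be the indicator of more than $n(1-b)/2$ errors. Use a binary symmetric channel with crossover probability $1/2-b$ until $\lfloor n(1-b)/2\rfloor$ errors have occurred, and copy the source thereafter.

This channel is causal and has zero distortion. By the law of large numbers, the probability that copying ever starts tends to zero. Thus (4), with the uniform reference, gives $R^{na}(0)\le4b^2=R$. Every feasible channel makes at most $n(1-b)/2$ errors, so (18) gives $r(0)\ge b\log2\ge\sqrt R/3$. ∎

## V. Conclusion

For sources without feedback and additive distortion, a factor $\kappa$ in distortion allows each nat of directed information to be replaced by at most $\kappa/(\kappa-1)$ transmissions on average, and this constant is optimal. The same constant governs the worst-case gap between causal codes and the non-anticipative rate distortion function at low rates. For fixed $\kappa$, the worst-case rate has order $R$ for squared metrics, $R\log(1/R)$ for additive distortions, and $\sqrt R$ for block distortions. Sources driven by the reproduction, as in closed-loop control, are not covered by these results.
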